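# Short proofs for a symmetric block coordinate descent method in low Tucker rank tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Zhang, Chen, and Qi reformulated low Tucker rank tensor completion in terms of factor matrices, and proposed a symmetric block coordinate descent method for a penalized relaxation. In this article, we give short, self-contained proofs of both of their theorems. The equivalence of the two rank models follows from orthogonal projections. Under their convexity assumption on the proximal parameter, the stationarity of accumulation points follows from one two-sided estimate shared by all block updates, and their boundedness hypothesis is not needed. Furthermore, we show that the convexity assumption holds only for trivial truncations of the nuclear norm. The same proof covers every truncation if the sparsity weight is positive and the proximal parameter is above an explicit bound.

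**KEYWORDS**

block coordinate descent, extrapolation, tensor completion, truncated nuclear norm, Tucker rank

## 1 | INTRODUCTION

Images, videos, and many other data sets are stored as tensors, and often only some of their entries are observed. Let $\overline{\mathcal X}\in\mathbb R^{n_1\times\cdots\times n_m}$ be observed on an index set $\Omega$, and let $P_\Omega$ set the other entries to zero. The low Tucker rank completion problem reads

$$
\min_{\mathcal X}\ \sum_{i=1}^m\operatorname{rank}(X_{(i)})\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\overline{\mathcal X}),\tag{1}
$$

where $X_{(i)}$ is the mode-$i$ unfolding of $\mathcal X$.

Yu et al. [1] proved two theorems on this problem. The first states that (1) is equivalent to minimizing the ranks of the factor matrices in a Tucker decomposition. The second concerns a symmetric block coordinate descent (SBCD) method for a relaxation of that model. Under a convexity assumption on a proximal parameter $\xi$, it states that the accumulation points of a bounded sequence of iterates are stationary. Its proof uses four families of intermediate objective values, a descent lemma from Reference 2, the nonexpansiveness of shrinkage, and a separate limit argument for each of the four kinds of variables.

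Block methods with extrapolation have been analyzed by several authors. Xu and Yin [2] treated convex regularizers, and Xu [3] introduced the update order used in SBCD. Nonconvex regularizers were allowed in Reference 4, with uniformly bounded Lipschitz constants and smaller extrapolation weights. Hien et al. [5] developed a general inertial majorization framework, whose stationarity theorem assumes bounded iterates. A short argument for differentiable multi-convex objectives was given in Reference 6, where the summability of the squared extrapolation terms is a hypothesis. References 4–6 are the closest to our work. We follow their plan, which is to show that the steps tend to zero and then to take a limit in a minimizing inequality.

In this article, we carry out this plan with a single estimate. The loss is quadratic in each block, so linearizing it only adds a nonnegative quadratic form to the objective, as in Daubechies et al. [7]. Hence all four kinds of subproblems satisfy the same two-sided bound, of the type used by Mairal [8]. Evaluating this bound at the zero step gives descent, and evaluating it at an arbitrary step gives stationarity. We need no external descent lemma, no subgradient calculation, no limit of surrogate functions, and no uniform bound on the iterates or the Lipschitz constants. This proves the second theorem under the convexity assumption of Reference 1, and also when $\xi$ dominates the Lipschitz constants of the factor updates. For the first theorem, orthogonal projections replace the Tucker decomposition, the zero padding, and the argument by contradiction in Reference 1.

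The rest of the article has four sections. Section 2 fixes the notation, and Section 3 proves the equivalence theorem. Section 4 states the algorithm, proves the convergence theorem, and discusses the choice of $\xi$. Conclusions are drawn in Section 5.

## 2 | PRELIMINARY KNOWLEDGE ON TENSORS

We write $[m]=\{1,\dots,m\}$. The Frobenius norm of a matrix, a tensor, or a tuple of them is denoted by $\|\cdot\|$, the spectral norm by $\|\cdot\|_2$, and the sum of the absolute values of the entries by $\|\cdot\|_{l_1}$.

The mode-$i$ product is defined by $(\mathcal X\times_iY)_{(i)}=YX_{(i)}$. Products along different modes commute, and $\|\mathcal X\times_iY\|\le\|Y\|_2\|\mathcal X\|$. For $\mathcal H\in\mathbb R^{n_1\times\cdots\times n_m}$ and $V=(V^{(1)},\dots,V^{(m)})$ with $V^{(i)}\in\mathbb R^{n_i\times n_i}$, let

$$
\mathcal T(\mathcal H,V)=\mathcal H\times_1V^{(1)}\times_2\cdots\times_mV^{(m)}.
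$$

Let $B_i$ be the mode-$i$ unfolding of the same product with the factor $V^{(i)}$ omitted. Then

$$
\mathcal T(\mathcal H,V)_{(i)}=V^{(i)}B_i.\tag{2}
$$

For $Y\in\mathbb R^{n\times n}$ with singular values $\sigma_1\ge\cdots\ge\sigma_n$ and $0\le r\le n$, the truncated nuclear norm is $\|Y\|_{*,r}=\sum_{s>r}\sigma_s$. This is the convention used in the algorithm of Reference 1. Counting from the smallest singular value only exchanges $r$ and $n-r$. The function $\|\cdot\|_{*,r}$ is continuous and nonnegative.

## 3 | REFORMULATION OF THE COMPLETION PROBLEM

The reformulation of (1) in Reference 1 is

$$
\min_{\mathcal H,V}\ \sum_{i=1}^m\operatorname{rank}(V^{(i)})\quad\text{s.t.}\quad P_\Omega(\mathcal T(\mathcal H,V))=P_\Omega(\overline{\mathcal X}).\tag{3}
$$

For a tensor $\mathcal X$, let $\Pi(\mathcal X)=(\Pi_1,\dots,\Pi_m)$, where $\Pi_i$ is the orthogonal projector onto the column space of $X_{(i)}$. These column spaces are the familiar minimal subspaces of $\mathcal X$; see Reference 9.

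**Theorem 1.** *Problems (1) and (3) have the same optimal value. If $(\mathcal H,V)$ solves (3), then $\mathcal T(\mathcal H,V)$ solves (1). If $\mathcal X$ solves (1), then $(\mathcal X,\Pi(\mathcal X))$ solves (3).*

*Proof.* By (2), the map $(\mathcal H,V)\mapsto\mathcal T(\mathcal H,V)$ sends feasible points of (3) to feasible points of (1) without increasing the objective value. Conversely, $\Pi_iX_{(i)}=X_{(i)}$ means $\mathcal X\times_i\Pi_i=\mathcal X$, so $\mathcal T(\mathcal X,\Pi(\mathcal X))=\mathcal X$. Since $\operatorname{rank}(\Pi_i)=\operatorname{rank}(X_{(i)})$, the map $\mathcal X\mapsto(\mathcal X,\Pi(\mathcal X))$ sends feasible points of (1) to feasible points of (3) with the same objective value. Hence the optimal values agree, and both maps send solutions to solutions. ∎

We now recall the penalized relaxation of (3), which is problem (9) of Reference 1. Let $\mu>0$, $\lambda\ge0$, and $0\le r_i\le n_i$. Introduce matrices $W^{(i)}\in\mathbb R^{n_i\times n_i}$ and a tensor $\mathcal M$, and write $z=(\mathcal H,V,W,\mathcal M)$ and $\ell=\frac12\|\mathcal T(\mathcal H,V)-\mathcal M\|^2$. The problem is

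$$
\begin{aligned}
\min_z\quad&F(z):=\ell+\mu\lambda\|\mathcal H\|_{l_1}+\sum_{i=1}^m\Big(\mu\|V^{(i)}\|_{*,r_i}+\mu\lambda\|W^{(i)}\|_{l_1}+\tfrac12\|W^{(i)}-V^{(i)}\|^2\Big),\\
\text{s.t.}\quad&P_\Omega(\mathcal M)=P_\Omega(\overline{\mathcal X}).
\end{aligned}\tag{4}
$$

Clearly, $F$ is continuous and nonnegative. The *blocks* of $z$ are $\mathcal H$, each $V^{(i)}$, each $W^{(i)}$, and $\mathcal M$. The *direction space* of a block consists of the increments of $z$ that change only this block. For $\mathcal M$, they must also vanish on $\Omega$.

**Definition 1.** A feasible point $z$ of (4) is *stationary* if, for the direction space $D$ of every block,

$$
F(z+d)\ge F(z)-o(\|d\|)\qquad\text{as }d\to0\text{ in }D.
$$

On each block, $F$ is a polynomial plus at most one nonsmooth term. Hence, by the definition of the Fréchet subdifferential $\partial$, stationarity means that for all $i\in[m]$,

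$$
\begin{aligned}
&0\in\mu\lambda\,\partial\|\mathcal H\|_{l_1}+\nabla_{\mathcal H}\ell,
&&0\in\mu\lambda\,\partial\|W^{(i)}\|_{l_1}+W^{(i)}-V^{(i)},\\
&0\in\mu\,\partial\|V^{(i)}\|_{*,r_i}+\nabla_{V^{(i)}}\ell+V^{(i)}-W^{(i)},\qquad
&&\mathcal M=P_\Omega(\overline{\mathcal X})+P_{\Omega^c}(\mathcal T(\mathcal H,V)).
\end{aligned}
$$

These are conditions (22)–(25) of Reference 1. They imply the same conditions for the limiting and Clarke subdifferentials, which contain the Fréchet subdifferential.

## 4 | THE SBCD ALGORITHM

### 4.1 | Algorithm

Fix $\xi>0$ and $\delta\in(0,1)$. Let $U$ be the current value of the block $\mathcal H$ or $V^{(i)}$, and regard $\ell$ as a function of this block alone. Given $L\ge1$, set

$$
\hat U=U+\omega(U-U'),\qquad0\le\omega\le\delta\sqrt{L'/L},\tag{5}
$$

$$
q(Y)=\ell(\hat U)+\langle\nabla\ell(\hat U),Y-\hat U\rangle+\frac L2\|Y-\hat U\|^2.
$$

Here $U'$ is the value of the block before its most recent update, and $L'$ is the constant used in that update. At the first update of a block, $\hat U=U$. The weights in Reference 1 satisfy (5) with $\delta=0.9999$.

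> **Algorithm 1.** SBCD for problem (4)
>
> **Initialize:** a feasible point $z^0$. All steps use the latest values of the blocks.
>
> **Repeat**
>
> **For** $i=1,\dots,m$ **do** Steps 1–3.
>
> **Step 1.** With $U=\mathcal H$ and $L=1+\prod_j\|V^{(j)}\|_2^2$, replace $\mathcal H$ by the minimizer of $\mu\lambda\|Y\|_{l_1}+q(Y)$.
>
> **Step 2.** Replace $W^{(i)}$ by the minimizer of $\mu\lambda\|Y\|_{l_1}+\frac12\|Y-V^{(i)}\|^2$.
>
> **Step 3.** With $U=V^{(i)}$ and $L=1+\|B_i\|_2^2$, replace $V^{(i)}$ by a minimizer of
> $$\mu\|Y\|_{*,r_i}+\tfrac12\|Y-W^{(i)}\|^2+q(Y)+\tfrac\xi2\|Y-U\|^2.$$
>
> **end for**
>
> **Step 4.** Replace $\mathcal M$ by $P_\Omega(\overline{\mathcal X})+P_{\Omega^c}(\mathcal T(\mathcal H,V))$.

Reference 1 computes these minimizers by thresholding formulas, which we do not need. We number the single-block updates consecutively by $t=0,1,\dots$, so that update $t$ takes $z^t$ to $z^{t+1}$. The sequence considered in Reference 1 has one term per sweep and is a subsequence of $\{z^t\}$.

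### 4.2 | Convergence analysis

We consider two conditions on an execution of Step 3.

**(A)** The function $Y\mapsto\mu\|Y\|_{*,r_i}+\frac\xi2\|Y-U\|^2$ is convex on the segment between the old and new values of $V^{(i)}$.

**(B)** $\xi\ge L$.

Reference 1 assumes, after its equation (16), that the function in (A) is convex on the whole space. Hence the following result contains Theorem 2 of that paper.

**Theorem 2.** *Suppose that every execution of Step 3 satisfies (A) or (B). Then every accumulation point of $\{z^t\}$ is a stationary point of problem (4).*

*Proof.* For update $t$, let $D_t$ be the direction space of the active block, and let $d^t=z^{t+1}-z^t$. In Steps 1 and 3, let $L_t=L$, and let $p^t=\hat U-U$, regarded as an element of $D_t$. In Steps 2 and 4, let $L_t=1$ and $p^t=0$. Let $\xi_t=\xi$ in Step 3 and $\xi_t=0$ otherwise. Finally, put $e_t=\frac{L_t}2\|d^t\|^2$. By (5),

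$$
\tfrac{L_t}2\|p^t\|^2\le\delta^2e_{t'},\tag{6}
$$

where $t'$ is the previous update of the same block, and $e_{t'}=0$ if there is none.

*The two-sided estimate.* The step $d^t$ minimizes over $D_t$ the function

$$
\varphi_t(d)=F(z^t+d)+(q-\ell)(U+d)+\tfrac{\xi_t}2\|d\|^2,
$$

where the middle term is absent in Steps 2 and 4. In Steps 1 and 3, we have $\ell(Y)=\frac12\|\mathcal AY-\mathcal M\|^2$ for a linear map $\mathcal A$. Its norm is at most $\prod_j\|V^{(j)}\|_2$ in Step 1 and, by (2), at most $\|B_i\|_2$ in Step 3. In both cases $\|\mathcal A\|_2^2\le L_t$, and expanding the square gives

$$
(q-\ell)(U+d)=\tfrac{L_t}2\|d-p^t\|^2-\tfrac12\|\mathcal A(d-p^t)\|^2.
$$

Hence, for every update and every $d\in D_t$,

$$
0\ \le\ \varphi_t(d)-F(z^t+d)-\tfrac{\xi_t}2\|d\|^2\ \le\ \tfrac{L_t}2\|d-p^t\|^2.\tag{7}
$$

*Comparison with $d=0$.* We first show that

$$
F(z^{t+1})+e_t\le\varphi_t(0).\tag{8}
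$$

In Step 3 under (B), this is immediate from (7), since $F(z^{t+1})+e_t\le\varphi_t(d^t)\le\varphi_t(0)$.

In all other cases, $\varphi_t(d)-\frac{L_t}2\|d\|^2$ is convex on the segment $[0,d^t]$. Indeed, up to an affine function, it is a nonnegative multiple of an $l_1$ norm in Steps 1 and 2, zero in Step 4, and the function in (A) plus a convex quadratic in Step 3. So, for $0<s<1$,

$$
\varphi_t(d^t)\le\varphi_t(sd^t)\le s\varphi_t(d^t)+(1-s)\varphi_t(0)-s(1-s)e_t.
$$

Thus $\varphi_t(d^t)+se_t\le\varphi_t(0)$. Letting $s\to1$ and using $F(z^{t+1})\le\varphi_t(d^t)$ from (7), we obtain (8).

By (8), (7) at $d=0$, and (6), we have $F(z^{t+1})+e_t\le F(z^t)+\delta^2e_{t'}$. Each index occurs at most once as $t'$, and $t'<t$. Summing over $t<T$ therefore gives

$$
F(z^T)+(1-\delta^2)\sum_{t<T}e_t\le F(z^0).\tag{9}
$$

Since $F\ge0$, it follows that $e_t\to0$. Together with $L_t\ge1$ and (6), this yields $d^t\to0$ and $p^t\to0$.

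*Comparison with an arbitrary $d$.* Let $\bar z$ be an accumulation point, which is necessarily feasible, and fix a block with direction space $D$. This block is updated within any $3m+1$ consecutive updates, and $d^t\to0$. Hence there is a subsequence along which $D_t=D$ and $z^t,z^{t+1}\to\bar z$. For a fixed block, $L_t$ is a continuous function of $z^t$, so it has a finite limit $\bar L$ along this subsequence. For every $d\in D$, (7) gives

$$
F(z^{t+1})\le\varphi_t(d^t)\le\varphi_t(d)\le F(z^t+d)+\tfrac\xi2\|d\|^2+\tfrac{L_t}2\|d-p^t\|^2.
$$

Passing to the limit, we obtain

$$
F(\bar z)\le F(\bar z+d)+\tfrac{\xi+\bar L}2\|d\|^2\qquad\text{for all }d\in D.
$$

Hence $\bar z$ is stationary. ∎

*Remark 1.* Finitely many failures of (8) only add a constant to the right side of (9). So it suffices that (A) or (B) holds for all sufficiently late executions of Step 3. For the same reason, the initial tensor $\mathcal M$ need not be feasible, since Step 4 makes it so after one sweep.

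*Remark 2.* The convex case of (8) is a form of the standard proximal gradient inequality; see Lemma 2.3 of Reference 10. Inequality (9) has counterparts in References 2–5. Condition (B) and the last inequality of the proof are analogous to Condition 2 and inequality (19) in the arXiv version of Reference 5.

### 4.3 | Choice of the proximal parameter

The assumption of Reference 1 holds for every $\xi$ if each $r_i$ equals $0$ or $n_i$, since the regularizer is then the nuclear norm or zero. It holds in no other case.

**Proposition 1.** *Let $0<r<n$, $\mu>0$, and $U\in\mathbb R^{n\times n}$. There is no $\xi>0$ for which $h(Y)=\mu\|Y\|_{*,r}+\frac\xi2\|Y-U\|^2$ is convex on $\mathbb R^{n\times n}$.*

*Proof.* Let $Y_s=\operatorname{Diag}(2,\dots,2,1+s,1-s,0,\dots,0)$, with $r-1$ leading entries equal to $2$. For $|s|\le1$, we have $\|Y_s\|_{*,r}=1-|s|$. Hence

$$
h(Y_s)+h(Y_{-s})-2h(Y_0)=-2\mu|s|+2\xi s^2,
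$$

which is negative for small $s\ne0$. ∎

In contrast, when $\lambda>0$, condition (B) can be guaranteed in advance for every truncation. The next result also shows that the iterates are then bounded, as was observed for sparse nonnegative Tucker decomposition in Reference 3.

**Corollary 1.** *Let $\lambda>0$ and $R=F(z^0)/(\mu\lambda)+\sqrt{2F(z^0)}$. Suppose that either $r_i\in\{0,n_i\}$ for all $i$, or $\xi\ge1+R^{2m}$. Then $\{z^t\}$ is bounded, and all of its accumulation points are stationary points of (4).*

*Proof.* Suppose that $F(z)\le F(z^0)$. Then $\|\mathcal H\|$ and $\|W^{(i)}\|$ are at most $F(z^0)/(\mu\lambda)$. Moreover, $\|V^{(i)}-W^{(i)}\|$ and $\|\mathcal T(\mathcal H,V)-\mathcal M\|$ are at most $\sqrt{2F(z^0)}$. So this level set is bounded. On it, $\|\mathcal H\|\le R$ and $\|V^{(i)}\|\le R$, and hence $\|B_i\|_2\le R^m$.

In the first case, (A) always holds. In the second case, we argue by induction on $T$. If (B) holds at every execution of Step 3 before time $T$, then the derivation of (9) gives $F(z^T)\le F(z^0)$. So, if update $T$ is a Step 3, then $L_T\le1+R^{2m}\le\xi$, and (B) holds again.

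In both cases Theorem 2 applies, and (9) keeps all iterates in the bounded level set. ∎

## 5 | CONCLUSIONS AND FUTURE WORK

In this work, we gave elementary proofs of the two theorems of Reference 1. The equivalence theorem follows from two maps that do not increase the objective values. Under the original convexity assumption, the stationarity theorem follows from using estimate (7) twice, without any boundedness hypothesis. For $\lambda>0$ and $\xi$ above an explicit bound, the same argument applies to the nonconvex truncated nuclear norm.

We make no claim when both (A) and (B) fail infinitely often. In particular, the experiments of Reference 1 use $\xi=1$ with nontrivial truncations. That setting does not satisfy the assumption of Reference 1, and we have not shown that it satisfies ours. Whether accumulation points are always stationary for such small $\xi$ is left for future work.
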